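# Small Targets Can Detect Outlier Sources in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive transfer algorithms for high-dimensional generalized linear models typically screen a source by comparing it with an estimator fitted on the target alone. They therefore need a target large enough to be learned without transfer. We determine the minimax separation for recovering the set of similar sources exactly, and find that this requirement is usually avoidable. For every non-binary response and a fixed separation, each task needs a sample size only logarithmic in the number of sources, provided the similar sources are jointly large. For logistic regression the answer depends on the covariates. The same conclusion holds for Gaussian or i.i.d. continuous covariates, but with random signs detection needs as many target observations as estimation.

## 1 Introduction

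Transfer learning for sparse generalized linear models (GLMs) is most valuable when the target sample size $n_0$ is small relative to $s\log p$, where $s$ is the sparsity and $p$ the dimension. Its guarantees are usually derived for a known set $\mathcal S$ of similar sources (Li et al., 2022; Tian and Feng, 2023). In practice, $\mathcal S$ must be found among $K$ candidates, and it may be empty.

Liu et al. (2025) proposed Co-Regularization Transfer (CoRT) for the regime in which only the pooled sample size exceeds $s\log p$. They estimate $\mathcal S$ by a majority vote over target folds, where each source competes against the Lasso fitted on the target alone. Their consistency theorem asks every task to exceed an unspecified sample size. However, in the regime that motivates CoRT, the target-only Lasso is uninformative, so beating it says little. This raises the following question:

*Can a target that is too small to be fitted still tell similar sources from outliers?*

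Our contributions are as follows.

- We find the minimax separation for exact recovery of $\mathcal S$, up to constants and with all logarithmic factors. The result covers the case where no task can be fitted on its own. For every non-binary GLM, the target sample size it requires is free of $s$ and $p$, under arbitrary sub-Gaussian covariate shift. We prove that the cross-validated vote lacks this property.
- Binary responses have no overdispersion, which is what drives the non-binary result. We show that a nonzero logistic model can nevertheless be verified with a dimension-free sample if the covariates are Gaussian, or i.i.d. from any known atomless sub-Gaussian law. In the Gaussian case the sharp cost is the inverse sixth power of the signal strength. With Rademacher covariates, dimension-free verification is impossible in the worst case.
- The same statistics give confidence balls that are valid whatever the sources are, and that shrink below the target-only estimation rate when transfer succeeds.

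**Related Works.** Tian and Feng (2023), Liu et al. (2025) and Kim and Park (2026) give sufficient conditions for source detection by held-out loss. The first two assume a separation that is at least a constant and grows with $s\log p/n_0$. Chakraborty and Maity (2026) study the cost of unknown similarity for estimation. We know of no earlier minimax rate for detection in sparse GLMs.

The closest results concern testing a single given vector. In Gaussian linear regression with known variance, the residual sum of squares gives the dimension-free radius $n^{-1/4}$ (Ingster et al., 2010) and adaptive confidence balls (Nickl and van de Geer, 2013). For that model and one perfectly known source, our rate reduces to theirs. For logistic regression, Ma et al. (2021) test the zero vector, where no dimension-free radius exists. Moment estimators of the logistic signal strength use samples that grow with $p$ (Kong and Valiant, 2018; Chen et al., 2024), and the estimator of Sawaya et al. (2023) excludes the logistic link. The general question of whether verifying is cheaper than learning was studied by Goldwasser et al. (2021).

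Several of our tools are classical. The non-binary statistic is the $C(\alpha)$ overdispersion score (Neyman and Scott, 1966; see also Shaked, 1980), and one logistic statistic is a version of the test of Copas (1989). It is known that a Gaussian random effect distorts the logistic link, while a heavier-tailed one can preserve it (Wang and Louis, 2003). Letting a small trusted sample choose from a short list follows Charikar et al. (2017).

## 2 Detection via Certification

**Problem Setup.** Let $P_\theta(dy)=e^{y\theta-\psi(\theta)}\nu(dy)$ be a known exponential family. Task $k\in\{0,\dots,K\}$ supplies i.i.d. pairs $(x,y)$ with $y\mid x\sim P_{x^\top\beta^{(k)}}$, and the tasks are independent. The target $k=0$ has $n_0$ observations and each source has $n\ge n_0$. All parameters lie in

$$\Theta=\{b\in\mathbb R^p:\ \|b\|_0\le s,\ v\le\|b\|\le B\},\qquad 0<v\le1,\quad B\ge3,$$

where $\|\cdot\|$ is the Euclidean norm. Put $d=s\log p$. On any sample, $\ell(b)=\sum_i\{\psi(x_i^\top b)-y_ix_i^\top b\}$ is the negative log-likelihood. We consider four settings, each with an index $\omega$.

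- **(a)** $\nu$ has at least three support points and the designs are unknown: $\omega=1$.
- **(b)** Logistic regression with Gaussian designs and unknown covariances: $\omega=v^{-3}$.
- **(c)** Logistic regression with i.i.d. coordinates from a known atomless law $F$ of variance one: $\omega=1$.
- **(d)** Logistic regression with general designs: $\omega=\infty$.

Constants depend only on $\psi$, $B$ and the constant $\kappa$ of Section 3. In setting (c) they also depend on $F$ and $v$.

**Similar and Outlier Tasks.** Fix $0\le h<\rho$. Every source is either *similar*, with $\|\beta^{(k)}-\beta^{(0)}\|\le h$, or an *outlier*, with $\|\beta^{(k)}-\beta^{(0)}\|\ge\rho$. The set $\mathcal S$ of similar sources is either empty or has at least $L$ elements. Here $L=1$, which is no restriction, or $1<L<K$. Our results also hold when similarity is defined by the $\ell_1$ norm, since it dominates $\|\cdot\|$ and our lower bounds take $h=0$.

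### 2.1 Certifying a Candidate

Given a candidate $b$ and data with parameter $\beta$, we want to measure $\|\beta-b\|^2$ without estimating $\beta$. For a non-binary response, any signal that $b$ misses appears as excess variance. For a binary response, we look instead at the shape of the link along the direction $b$.

Let $\sigma(u)=1/(1+e^{-u})$ and $Z\sim N(0,1)$, and define

$$a(\tau)=\mathrm E\,\sigma'(\sqrt\tau Z),\qquad G(\tau)=-2a'(\tau)/a(\tau)^3 .$$

With $\xi=x^\top b/\|b\|$, put $M_1=\mathrm E\,y\xi$, $M_2=\mathrm E\,\xi^2$ and $M_3=\mathrm E\,y\xi^3-3M_1M_2$. For $x\sim N(0,\Sigma)$ and $M_1\neq0$, we will show that

$$-M_3/M_1^3=G(\beta^\top\Sigma\beta),\qquad G'<0. \tag{1}$$

Thus one informative direction reveals the total signal strength, including the part orthogonal to that direction.

**Definition 1 (Certificate).** *Given a sample from one task and $v\le\|b\|\le B$, write $U=x^\top b$ and define $\hat D(b)$ as follows.*

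*(a) $\hat D(b)$ is the sample mean of $\phi(y,U)$, where*

$$\phi(y,u)=\psi''(u)\{(y-\psi'(u))^2-\psi''(u)\}-\psi'''(u)(y-\psi'(u)).$$

*(b) Let $\hat M_j$ be the empirical versions of $M_j$, and let $c_1=a(\kappa B^2)/(4\kappa)$. If $\hat M_1<c_1v$, set $\hat D(b)=\infty$. Otherwise let $\hat\tau\in[0,\kappa B^2]$ minimize $|G(\tau)+\hat M_3/\hat M_1^3|$, and set*

$$\hat D(b)=\hat\tau-2\|b\|\hat M_1/a(\hat\tau)+\|b\|^2\hat M_2 .$$

*(c) Let $g_0(x)=x^\top\gamma-\tanh(U/2)$, where $\gamma$ minimizes $\mathrm E\,\sigma'(U)g_0^2$. Let $\hat\mu_g$ be the sample mean of $g(x)(y-\sigma(U))$. Set $\hat D(b)=|\hat\mu_{g_0}|+\sum_{g\in\mathcal G}\hat\mu_g^2$, where $\mathcal G$ is the family of boundedly many polynomials given in Appendix B.3.*

**Remark 1.** The function $G$ decreases from $8$ to $2\pi$. For the probit link it is identically $2\pi$, so the same ratio carries no information.

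### 2.2 Adaptive Source Detection

We use two subroutines. Their constants $C_0$, $A_1$ and $A$ are fixed in Proposition 1 and Appendix C.

$\mathrm{Fit}(r)$ minimizes $\ell$ over a maximal $r$-separated subset of $\Theta$.

$\mathrm{Check}(b,r,\epsilon)$ tests a candidate on $m$ observations from one task.

- If $\omega\sqrt{\log(1/\epsilon)/m}<(d+\log(1/\epsilon))/m$, it splits the data into $T$ equal folds, where $T$ is the least odd integer above $4\log(1/\epsilon)$. It accepts if $\hat D(b)\le2C_0r^2$ on a majority of folds.
- Otherwise, it accepts if $\|\mathrm{Fit}(r)-b\|\le(A_1+1)r$.

**Algorithm 1: Certified Source Detection**

*Input:* the data, $\rho$, $L$ and a level $\alpha$. Put $r=\rho/A^9$ and $\epsilon_1=(\alpha/8K)^2$. Split each source into thirds and the target into halves.

1. For each set $I$ of $L$ sources, compute $b_I=\mathrm{Fit}(r)$ on their pooled first parts.
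2. Keep $b_I$ if $\mathrm{Check}(b_I,Ar,\epsilon_1)$ accepts on the second part of every source in $I$. Let $\mathcal B$ be a maximal set of kept vectors with pairwise distances at least $2A^2r$. If $\mathcal B$ is empty, return $\emptyset$.
3. Let $\hat b$ minimize $\ell$ over $\mathcal B$ on the first half of the target.
4. If $\mathrm{Check}(\hat b,A^5r,\alpha/8)$ rejects on the second half of the target, return $\emptyset$.
5. Return the set $\hat{\mathcal S}$ of sources whose third parts pass $\mathrm{Check}(\hat b,A^7r,\epsilon_1)$.

**Comparison to Cross-Validated Voting.** In Liu et al. (2025), a fold votes on whether a pooled fit beats a target-only fit. Here a fold votes on whether the candidate is consistent with the model, so no target-only fit is needed. The votes are also conditionally independent, because the candidate is trained on other data.

## 3 Theoretical Analysis

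All results use the following assumptions, with a constant $\kappa\ge1$. Proofs are in Appendices B–D.

**Assumption 1.** *$0<\psi''\le\kappa$ on $\mathbb R$.*

This covers linear regression with known variance, logistic and binomial regression, and every bounded response.

**Assumption 2.** *In every task, $\mathrm E(x^\top w)^2\ge\|w\|^2/\kappa$ and $\mathrm Ee^{x^\top w}\le e^{\kappa\|w\|^2/2}$ for all $w$.*

Thus the covariates are centered and sub-Gaussian. Outside setting (c), their laws may differ across tasks.

**Assumption 3.** *$s\ge2$, $p\ge s^3$ and $K<p$.*

### 3.1 Main Theoretical Results for Detection

**Proposition 1 (Accuracy of the certificate).** *In settings (a)–(c) there are constants $c_0\le1\le C_0$ with the following property. Let $v\le\|b\|\le B$, and compute $\hat D(b)$ from $m$ observations with parameter $\|\beta\|\le B$. Suppose $e:=\omega/\sqrt m\le c_0v^2$. Then, with probability at least $7/8$,*

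$$\hat D(b)\ge c_0\|\beta-b\|^2-C_0e,\qquad\text{and}\qquad \hat D(b)\le C_0(\|\beta-b\|^2+e)\ \text{ if }\ \|\beta-b\|\le c_0v .$$

Neither vector needs to be sparse. To state the main results, define

$$\mathcal R=\frac d{Ln}+\left(\frac dn\wedge\omega\sqrt{\frac{\log 2K}n}\right)+\frac{\log(2K/L)}{n_0}+\left(\frac d{n_0}\wedge\frac\omega{\sqrt{n_0}}\right). \tag{2}$$

**Theorem 1 (Upper bound).** *In each setting there is $C$ such that, for $\alpha\in(0,1/2]$, Algorithm 1 satisfies $\mathbb P(\hat{\mathcal S}=\mathcal S)\ge1-\alpha$ whenever*

$$C\{h^2+\mathcal R\log(1/\alpha)\}\le\rho^2\le v^2 .$$

**Theorem 2 (Lower bound).** *In each setting there is $c>0$ such that, if $\rho^2\le c(\mathcal R\wedge v^2)$, every procedure has $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\ge1/4$ for some admissible parameters. This holds with $h=0$ and one known design with i.i.d. coordinates. The coordinates are standard Gaussian in (a) and (b), have law $F$ in (c), and are Rademacher in (d).*

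The next result concerns the vote of Liu et al. (2025) itself. That vote admits a source if, on most of $T$ target folds, the pooled fit has held-out loss no larger than the target-only fit.

**Proposition 2 (Limit of the cross-validated vote).** *Take $K=1$ and the design of Theorem 2. Run the vote with any target-only estimator, and any pooled estimator that converges in probability to $\beta^{(1)}$ as $n\to\infty$. Suppose $d\wedge n_0v^2\ge CT$ and $\rho^2\le c(d/n_0\wedge v^2)$. Then there are parameters with $\|\beta^{(1)}-\beta^{(0)}\|=\rho$ for which*

$$\liminf_{n\to\infty}\mathbb P(\text{the outlier is admitted})\ge3/4 .$$

Table 1: Target sample size for screening one large source at a small separation $\rho$.

| Setting | Cross-validated vote | Necessary and sufficient |
|---|---|---|
| (a) Non-binary response | $\gtrsim d/\rho^2$ | $\rho^{-4}\wedge d/\rho^2$ |
| (b) Logistic, Gaussian | $\gtrsim d/\rho^2$ | $v^{-6}\rho^{-4}\wedge d/\rho^2$ |
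| (c) Logistic, i.i.d. atomless | $\gtrsim d/\rho^2$ | $\rho^{-4}\wedge d/\rho^2$ |
| (d) Logistic, general or Rademacher | $\gtrsim d/\rho^2$ | $d/\rho^2$ |

**Discussion.** Whenever $\mathcal R\ll v^2$ and $h^2\lesssim\mathcal R$, the minimax squared separation is of order $\mathcal R$. The four terms in (2) pay for learning a candidate, checking it against each source, choosing among candidates, and checking the winner against the target. For fixed $v$ and a small fixed $\rho$, the requirements in settings (a)–(c) are

$$Ln\gtrsim s\log p,\qquad n\gtrsim\log 2K,\qquad n_0\gtrsim\log(2K/L).$$

Only the pooled similar sample has to grow with the dimension. In setting (d), the target alone needs $n_0\gtrsim s\log p$. Replacing uniform covariates by random signs therefore changes the target sample size from a constant to order $s\log p$.

**Remark 2.** If $\mathcal S$ is known to be nonempty, the proof of Theorem 1 works without Step 4 and without the last term of (2). That term is the cost of deciding whether any source is similar.

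### 3.2 Main Theoretical Results for Inference

**Corollary 1 (Confidence balls).** *In settings (a)–(c), let $b$ be any estimator with $v\le\|b\|\le B$. Hold out from its training an odd number $T\ge4\log(1/\alpha)$ of target folds of size $m$, where $e=\omega/\sqrt m\le c_0v^2$. Let $\bar D$ be the median of their certificates. With probability at least $1-\alpha$,*

$$c_0\|\beta^{(0)}-b\|^2\le\bar D+C_0e,$$

*and the right side is at most $C_0(\|\beta^{(0)}-b\|^2+2e)$ if $\|\beta^{(0)}-b\|\le c_0v$.*

Coverage requires nothing of the sources. When transfer succeeds, the squared radius is of order $\omega/\sqrt{n_0}$, which is below the target-only rate $d/n_0$ once $d\gg\omega\sqrt{n_0}$. By contrast, untrusted sources cannot shorten honest coordinate-wise intervals below order $n_0^{-1/2}$ (Meng and Li, 2026).

## 4 Discussion

We have determined when a target can screen sources more cheaply than it can be learned. The results concern rates, and we report no experiments. The constants are not optimized, and the narrow range of $G$ suggests that they are large for logistic regression. The certificates rely on a correctly specified family with known dispersion.

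Algorithm 1 is not computationally efficient as stated. For $L=1$ it needs only single-task fits, and any estimator with the guarantee of Lemma 3 can be substituted. We do not know whether (2) is attainable in polynomial time for large $L$, or whether setting (c) extends to unknown or dependent continuous designs.

## A Notations

The constants $c,C>0$ may change from line to line. We write $\mathrm E_\theta$ for expectation under $P_\theta$, and $\mathbf e_j$ for the coordinate vectors. Leftover observations in a split are discarded. Two facts are used repeatedly.

First, Assumption 1 gives $\mathrm E_\theta e^{t(y-\psi'(\theta))}\le e^{\kappa t^2/2}$. Hence each central moment of $y$ is bounded uniformly in $\theta$, and so are $\psi'''$ and $\psi''''$.

Second, there is a constant $u_0$ such that, for $\|b\|,\|b'\|\le B$ and all $w$,

$$\mathrm E\big[(x^\top w)^2\,\mathbb 1\{|x^\top b|\vee|x^\top b'|\le u_0\}\big]\ge\|w\|^2/(2\kappa). \tag{3}$$

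Indeed, by Cauchy–Schwarz the complementary event contributes at most $C\|w\|^2e^{-cu_0^2}$.

## B Technical Details for Certificates

### B.1 Proof of Proposition 1 in setting (a)

Let $f(\theta,u)=\mathrm E_\theta\phi(y,u)$ and $t=\theta-u$. Then

$$f=\psi''(u)\{\psi''(\theta)-\psi''(u)+(\psi'(\theta)-\psi'(u))^2\}-\psi'''(u)(\psi'(\theta)-\psi'(u)).$$

The terms linear in $t$ cancel, so $f\le Ct^2$.

For a lower bound, note that $\phi(\cdot,u)$ is orthogonal to $1$ and $y$ under $P_u$, and is negative at $y=\psi'(u)$. So $\phi=\psi''(u)(y-y_1)(y-y_2)$ with real roots $y_1<y_2$ that are continuous in $u$. Let $l$ be the linear interpolant of $e^{ty}$ at these roots. Then

$$e^{ty}-l(y)=\tfrac12t^2e^{t\zeta}(y-y_1)(y-y_2)$$

for some $\zeta$ in the convex hull of $y,y_1,y_2$. Since $\mathrm E_u[\phi l]=0$,

$$f=e^{\psi(u)-\psi(\theta)}\mathrm E_u[\phi e^{ty}]=\frac{t^2e^{\psi(u)-\psi(\theta)}}{2\psi''(u)}\,\mathrm E_u[\phi^2e^{t\zeta}]\ge0 .$$

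If $|u|,|\theta|\le u_0$, the last expectation is at least $\mathrm E_u[\phi^2e^{-2u_0(|y|+C)}]$. This is positive because $\nu$ has three support points, and it is lower semicontinuous in $u$ by Fatou's lemma. Hence $f\ge ct^2$ on that square.

By (3), $c\|\beta-b\|^2\le\mathrm E\,\phi(y,U)\le C\|\beta-b\|^2$. Also $\mathrm E\,\phi(y,U)^2\le C$, because $|y-\psi'(U)|\le|y-\psi'(x^\top\beta)|+\kappa|x^\top(\beta-b)|$. Chebyshev's inequality finishes the proof. □

### B.2 Proof of Proposition 1 in setting (b)

Let $\tau=\beta^\top\Sigma\beta\le\kappa B^2$ and $t=\mathrm{Cov}(\xi,x^\top\beta)$. Gaussian integration by parts gives

$$M_1=t\,a(\tau),\qquad M_3=t^3\,\mathrm E\,\sigma'''(\sqrt\tau Z)=2t^3a'(\tau).$$

This is the identity in (1).

The logistic law is the law of $\sqrt VZ$ for a nondegenerate $V>0$ independent of $Z$ (Andrews and Mallows, 1974). Since $a(\tau)$ is the density at zero of its convolution with $N(0,\tau)$, we have $a(\tau)=\mathrm E(2\pi W)^{-1/2}$ with $W=V+\tau$. Therefore

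$$a^4G'=6a'^2-2aa''=\frac3{4\pi}\Big\{(\mathrm EW^{-3/2})^2-\mathrm EW^{-1/2}\,\mathrm EW^{-5/2}\Big\}<0$$

by the strict Cauchy–Schwarz inequality. These moments are finite even at $\tau=0$, because $a''=\frac14\mathrm E\,\sigma^{(5)}(\sqrt\tau Z)$ is bounded. By continuity, $G'\le-c$ on $[0,\kappa B^2]$.

With probability at least $7/8$, all three errors $|\hat M_j-M_j|$ are at most $\eta=C/\sqrt m$. For small $c_0$ we have $\eta\le c_1v/2$. Work on this event.

If $\hat M_1\ge c_1v$, then $|M_1/\hat M_1-1|\le\eta/(c_1v)\le1/2$, and

$$\big|G(\tau)+\hat M_3/\hat M_1^3\big|\le\eta/\hat M_1^3+G(\tau)\big|1-M_1^3/\hat M_1^3\big|\le C\eta/v^3 .$$

Thus $|\hat\tau-\tau|\le Ce$. It follows that $\hat D(b)$ is within $Ce$ of

$$\tau-2\|b\|t+\|b\|^2M_2=(\beta-b)^\top\Sigma(\beta-b),$$

which gives both bounds.

If $\hat M_1<c_1v$, the lower bound is trivial. This case cannot occur when $\|\beta-b\|\le c_0v$, since then $t\ge v/\kappa-\kappa c_0v\ge v/(2\kappa)$ and $M_1\ge2c_1v$. □

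### B.3 Proof of Proposition 1 in setting (c)

Put $\delta=\beta-b$ and $\mu_g=\mathrm E[g(x)\{\sigma(x^\top\beta)-\sigma(U)\}]$. We construct a family $\mathcal G$ of bounded size, with each moment of its members bounded, such that

$$c\|\delta\|^2\le|\mu_{g_0}|+\sum_{g\in\mathcal G}\mu_g^2\le C\|\delta\|^2. \tag{4}$$

Chebyshev's inequality then proves the proposition.

By (3), $\mathcal J=\mathrm E\,\sigma'(U)xx^\top\succeq cI_p$. Hence $\|\gamma\|\le C$, and the normal equations read $\mathrm E[\sigma'(U)g_0x]=0$. Let $\Lambda=\mathrm E\,\sigma'(U)g_0^2$.

*Step 1: $\Lambda\ge c$ uniformly in $p$ and $b$.* Otherwise, apply Lemma 1 to a sequence of pairs $(b,\gamma)$ with $\Lambda\to0$. In the limit, $\tanh((t_0\xi+W_0)/2)=t\xi+W$ almost surely. Conditioning on $(W_0,W)$ shows that a nonconstant hyperbolic tangent agrees with an affine function on an uncountable set. This is impossible by analyticity.

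*Step 2: small $\delta$.* Since $\sigma''(u)=-\sigma'(u)\tanh(u/2)$, the normal equations give $\mathrm E[g_0\sigma''(U)]=\Lambda$. Let $H=\mathrm E[g_0\sigma''(U)xx^\top]$. For a symmetric matrix $N$, independence of the coordinates gives $\mathrm{Var}(x^\top Nx)\le C\|N\|_F^2$. So

$$\langle H-\Lambda I_p,N\rangle=\mathrm{Cov}(g_0\sigma''(U),\,x^\top Nx)\le C\|N\|_F .$$

Thus $\|H-\Lambda I_p\|_F\le C$, and only $q\le C$ eigenvalues of $H$ lie below $\Lambda/2$. Let $w_1,\dots,w_q$ be corresponding orthonormal eigenvectors, and put $g_j=x^\top\mathcal J^{-1}w_j$. Taylor's theorem gives

$$\mu_{g_0}=\tfrac12\delta^\top H\delta+O(\|\delta\|^3),\qquad\mu_{g_j}=w_j^\top\delta+O(\|\delta\|^2).$$

Moreover $\delta^\top H\delta\ge\frac\Lambda2\|\delta\|^2-C\sum_j(w_j^\top\delta)^2$. Therefore $|\mu_{g_0}|+\sum_{j\ge1}\mu_{g_j}^2\ge c\|\delta\|^2$ whenever $\|\delta\|\le\epsilon_0$, for a constant $\epsilon_0>0$.

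*Step 3: large $\delta$.* Let $x_*$ be a coordinate at which $|b_j|$ is largest. We claim that there is an integer $J$, independent of $p$, $b$ and $\beta$, such that

$$\sum_{j=0}^J\big(\mu_{U^j}^2+\mu_{x_*^j}^2\big)\ge1/J\qquad\text{whenever }\|\delta\|\ge\epsilon_0 .$$

Otherwise, take a counterexample for each $J$ and apply Lemma 1. Write $U_\infty=t_0\xi+W_0$ and $Y=t\xi+W$ for the limits of $x^\top b$ and $x^\top\beta$. The function

$$f(u)=\mathrm E\,\sigma(tu+W)-\mathrm E\,\sigma(t_0u+W_0)$$

satisfies $\mathrm E[\xi^jf(\xi)]=0$ for all $j\ge0$. Since $\xi$ is sub-Gaussian, $z\mapsto\mathrm E[e^{iz\xi}f(\xi)]$ is entire and hence zero. So $f(\xi)=0$ almost surely. The function $f$ is real-analytic, because $\sigma$ is bounded and holomorphic on $|\mathrm{Im}\,z|<\pi/2$. As $\xi$ is atomless, $f\equiv0$.

In particular $t>0$. As $u\to-\infty$, the two terms of $f$ are asymptotic to $e^{tu}\mathrm Ee^W$ and $e^{t_0u}\mathrm Ee^{W_0}$, so $t=t_0$. Now $z\mapsto\mathrm E\,\sigma(z+W)$ is the distribution function of an independent logistic variable minus $W$. The logistic characteristic function has no zeros, so $W$ and $W_0$ have the same law. Hence so do $Y$ and $U_\infty$.

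Since $\mu_U\to0$, we obtain $\mathrm E\,U_\infty\sigma(Y)=\mathrm E\,U_\infty\sigma(U_\infty)=\mathrm E\,Y\sigma(Y)$. Consequently

$$\mathrm E\big[\psi(U_\infty)-\psi(Y)-\sigma(Y)(U_\infty-Y)\big]=0 .$$

Here $\psi'=\sigma$, so strict convexity forces $U_\infty=Y$. This contradicts $\mathrm E(U_\infty-Y)^2\ge\epsilon_0^2$ and proves the claim.

Take $\mathcal G=\{g_1,\dots,g_q\}\cup\{U^j,x_*^j:0\le j\le J\}$. Steps 2 and 3 give the lower bound in (4), since $\|\delta\|\le2B$. The upper bound follows from $|\mu_g|\le C\|\delta\|$ and the expansion of $\mu_{g_0}$. □

### B.4 Lemma

**Lemma 1.** *In setting (c), take any sequence of pairs $(b,b')$, of possibly varying dimension, with bounded norms and $\|b\|\ge v$. Along a subsequence, for some choice of $\xi'\in\{\pm x_*,\,x^\top b/\|b\|\}$,*

$$(\xi',\,x^\top b,\,x^\top b')\Rightarrow(\xi,\ t_0\xi+W_0,\ t\xi+W).$$

*Here $t_0>0$, the limits are sub-Gaussian, and $\xi$ is atomless and independent of $(W_0,W)$. Expectations of continuous functions of polynomial growth converge.*

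*Proof.* Uniform sub-Gaussianity gives tightness and uniform integrability. Pass to a subsequence on which $\|b\|_\infty$ converges. If the limit is positive, take $\xi'=\pm x_*$ with the sign of its coefficient in $b$. The sums over the other coordinates are independent of $\xi'$, and the claim follows.

Otherwise let $u=b/\|b\|$, $\xi'=x^\top u$, $w=b'-(u^\top b')u$ and $\eta=\|u\|_\infty\to0$. The set $E=\{j:|w_j|>\sqrt\eta\}$ has at most $C/\eta$ elements, so $\sum_Eu_j^2\to0$. Hence $\sum_{E^c}u_jw_j=-\sum_Eu_jw_j\to0$.

By Lindeberg's theorem, $\sum_{E^c}u_jx_j$ and $\sum_{E^c}w_jx_j$ converge along a subsequence to independent Gaussians, the first of them standard. This pair is independent of $\sum_Ew_jx_j$. The claim follows with $W_0=0$. □

## C Technical Details for Detection and Inference

Let $A=\max\{3,\,A_0,\,2A_1+2,\,2\sqrt{C_0/c_0},\,1/c_0\}$, with $A_0$ and $A_1$ from Lemmas 2 and 3. In setting (d), put $c_0=C_0=1$.

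### C.1 Proof of Theorem 1

For large $C$ we have $h\le r$, and $r^2$ exceeds any prescribed multiple of $\mathcal R\log(1/\alpha)$. Every radius used is at most $A^7r\le c_0v$. Also $\log(1/\epsilon_1)\le C\log(2K)\log(1/\alpha)$ and $\log2K\le d$. So the second and fourth terms of (2) make Lemma 4 applicable to every call of Check. Each step uses fresh data, and we condition on the preceding steps.

*The list is short.* Call $I$ bad if at least $L/2$ of its sources have parameters at distance at least $A^2r$ from $b_I$. The sources are independent, so a bad set is kept with probability at most $\epsilon_1^{L/2}$. Thus no bad set is kept, except with probability $K^L\epsilon_1^{L/2}\le\alpha/8$.

The open balls of radius $A^2r$ around the points of $\mathcal B$ are disjoint, and each then contains the parameters of more than $L/2$ sources. Hence $|\mathcal B|\le2K/L$.

*The winner is close if $\mathcal S\ne\emptyset$.* Fix $I_0\subseteq\mathcal S$ of size $L$. By Lemma 3 and the first term of (2), $\|b_{I_0}-\beta^{(0)}\|\le Ar$ except with probability $\alpha/8$. The same lemma shows that $b_{I_0}$ is then within $(A_1+1)r\le Ar$ of each source parameter in $I_0$. So it is kept, except with probability $L\epsilon_1\le\alpha/8$.

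By maximality, some $b^*\in\mathcal B$ satisfies $\|b^*-\beta^{(0)}\|\le2A^2r+Ar\le A^3r$. By Lemma 2 and the third term of (2), $\|\hat b-b^*\|<A^4r$ except with probability $(2K/L)e^{-cn_0r^2}\le\alpha/8$. Hence $\|\hat b-\beta^{(0)}\|\le A^5r$.

*The output is correct.* Except with probability $\alpha/8$, Step 4 accepts if $\|\hat b-\beta^{(0)}\|\le A^5r$ and rejects if $\|\hat b-\beta^{(0)}\|\ge A^6r$. So an early return occurs only when $\mathcal S=\emptyset$, and is then correct.

If Step 5 is reached, then $\|\hat b-\beta^{(0)}\|<A^6r$. Similar sources are within $A^6r+r\le A^7r$ of $\hat b$. Outliers are at distance at least $\rho-A^6r\ge A^8r$. All sources are classified correctly, except with probability $K\epsilon_1\le\alpha/8$. The six failure probabilities sum to less than $\alpha$. □

### C.2 Proof of Corollary 1

Condition on $b$. By Hoeffding's inequality, the conclusion of Proposition 1 holds on a majority of folds except with probability $e^{-2T(3/8)^2}\le\alpha$. It then holds for the median. □

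### C.3 Lemmas

In Lemmas 2 and 3 there are $m$ independent observations. The $i$-th has parameter $\beta_i$ and a design satisfying Assumption 2.

**Lemma 2.** *There are $A_0\ge1$ and $c>0$ such that, if $\|b\|,\|b'\|\le B$ and $\Delta:=\|b'-b\|\ge A_0\max_i\|\beta_i-b\|$, then $\mathbb P\{\ell(b')\le\ell(b)\}\le e^{-cm\Delta^2}$.*

*Proof.* For observation $i$, with loss $\ell_i$, put $u=x^\top b$, $z=x^\top(b'-b)$ and $\theta=x^\top\beta_i$. Then

$$\log\mathrm E\big[e^{(\ell_i(b)-\ell_i(b'))/2}\mid x\big]=\psi(\theta+\tfrac z2)-\psi(\theta)+\tfrac12\psi(u)-\tfrac12\psi(u+z)\le-X+X',$$

where $X=\frac12\psi(u)+\frac12\psi(u+z)-\psi(u+\frac z2)\ge0$ and $X'=\frac\kappa2|\theta-u||z|$.

When $|u|,|u+z|\le u_0$, we have $1-e^{-X}\ge cz^2$. So (3) gives $\mathrm Ee^{-X}\le1-c\Delta^2$. The sub-exponential norm of $X'$ is at most $C\Delta^2/A_0$, and $\Delta\le2B$. Hence $\mathrm Ee^{X'}-1\le C\Delta^2/A_0$ for large $A_0$.

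Since $e^{-X+X'}\le e^{-X}+e^{X'}-1$, a large $A_0$ gives $\mathrm Ee^{-X+X'}\le1-c\Delta^2/2$. Multiply over $i$ and apply Markov's inequality. □

**Lemma 3.** *There is $A_1$ such that, if $\beta\in\Theta$, $\max_i\|\beta_i-\beta\|\le r$ and $mr^2\ge d+\log(1/\epsilon)$, then $\|\mathrm{Fit}(r)-\beta\|\le A_1r$ with probability at least $1-\epsilon$.*

*Proof.* Choose a net point $b$ within $r$ of $\beta$. By a volume bound on each support, at most $p^s(2j+3)^s$ net points satisfy $jr\le\|b'-b\|<(j+1)r$. For an integer $J\ge2A_0$, Lemma 2 gives

$$\mathbb P\{\|\mathrm{Fit}(r)-b\|\ge Jr\}\le\sum_{j\ge J}\exp\{d+s\log(2j+3)-cj^2mr^2\}.$$

Since $s\le d$, this is at most $\epsilon$ for a large constant $J$. Take $A_1=J+1$. □

**Lemma 4.** *Let $\beta,b\in\Theta$, $\epsilon\le1/2$ and $r\le c_0v$. Suppose*

$$r^2\ge C\min\Big\{\frac{d+\log(1/\epsilon)}m,\ \omega\sqrt{\frac{\log(1/\epsilon)}m}\Big\}.$$

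*With probability at least $1-\epsilon$, $\mathrm{Check}(b,r,\epsilon)$ accepts if $\|\beta-b\|\le r$ and rejects if $\|\beta-b\|\ge Ar$.*

*Proof.* If Check uses Fit, apply Lemma 3 and $A\ge2A_1+2$. Otherwise each fold has $e\le r^2\le c_0v^2$. By Proposition 1, with probability at least $7/8$ its certificate is at most $2C_0r^2$ in the first case, and at least $(c_0A^2-C_0)r^2\ge3C_0r^2$ in the second. The majority errs with probability at most $e^{-9T/32}\le\epsilon$. □

## D Technical Details for Lower Bounds

Use the design of Theorem 2 and put $b=2v\mathbf e_1$. From the coordinates $2,\dots,p$, form $s'=s-1$ disjoint blocks of size $q=\lfloor(p-1)/s'\rfloor$. Assumption 3 gives $q\ge2$ and $s'/q\le4p^{-1/3}$.

Let the random unit vector $w$ have one uniformly chosen entry equal to $1/\sqrt{s'}$ in each block, and zeros elsewhere. The law of $x^\top w$ does not depend on $w$. In this appendix, $Z$ and $Z'$ are independent variables with that law.

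Write $\mathbb P_\beta$ for the law of one observation with parameter $\beta$. Let $\mathbb Q_t$ be its law when $y\mid x$ follows the mixture $\mathrm E_ZP_{tx_1+\rho Z}$. For $\rho\le cv$, all task parameters used below lie in $\Theta$.

### D.1 Proof of Theorem 2

It suffices to treat the case where $\rho^2$ is at most a small multiple of one term of (2). If two priors give different values of $\mathcal S$, and their mixtures are within $1/4$ in total variation, then the worst-case error is at least $3/8$. Let $t$ be as in Lemma 6.

*First term.* Give the first $L$ sources the parameter $b+\rho w$, and the others $b+\rho\mathbf e_1$. Give the target either $b+\rho w$ or $b+\rho\pi w$, where $\pi$ shifts each block cyclically. Since $\pi w\perp w$, the two choices give $\mathcal S=\{1,\dots,L\}$ and $\mathcal S=\emptyset$.

Let $m=Ln+n_0\le2Ln$. Under the first choice, Lemma 5 puts the law of these $m$ observations within $1/32$ of $\mathbb Q_{2v}^m$. The same holds under the second, because permuting the target's coordinates by $\pi$ preserves $\mathbb Q_{2v}$. The remaining sources have the same law under both.

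*Second term.* For $L=1$ it is at most the first term, so let $L<K$. Under the null, all tasks have parameter $b$. Under the alternative, one uniformly chosen source has $t\mathbf e_1+\rho w$, so that $|\mathcal S|=K-1\ge L$.

By Lemma 5, replacing that source's law by $\mathbb Q_t^n$ costs at most $1/32$ in total variation. By Lemma 6, the resulting mixture has $\chi^2$ divergence from the null equal to

$$\frac{(1+\chi^2(\mathbb Q_t\|\mathbb P_b))^n-1}K\le\frac{(2K)^\eta-1}K\le2\eta .$$

Here $\eta\in(0,1)$ can be made arbitrarily small, since $n\rho^4/\omega^2$ is a small multiple of $\log2K$.

*Fourth term.* Give every source the parameter $b$. Give the target either $b$ or $t\mathbf e_1+\rho w$. By Lemmas 5 and 6, both laws of the target sample are within $1/32$ of $\mathbb Q_t^{n_0}$.

*Third term.* Let $N=\lfloor K/L\rfloor<p$. If $N\le3$, this term is at most three times the fourth. Otherwise, form $N$ groups of $L$ sources with parameters $b+\rho\mathbf e_{i+1}$, $i\le N$. Give any remaining source the parameter $b$.

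Let the target equal one of the $N$ groups. These hypotheses have distinct sets $\mathcal S$ and identical source laws. Their pairwise Kullback–Leibler divergences are at most $\kappa n_0\rho^2$. Since $\log(2K/L)\le2\log N$, Fano's inequality gives error at least $1-(\kappa n_0\rho^2+\log2)/\log N\ge1/4$. □

### D.2 Proof of Proposition 2

Let $\bar\rho^2$ be a small constant times $d/n_0\wedge v^2$, so that Lemma 5 applies with $\bar\rho$ in place of $\rho$. Choose $c$ so that $\rho\le\bar\rho/(4A_0)$. Put $\beta^{(0)}=b+\bar\rho w$ and $\beta^{(1)}=\beta^{(0)}+\rho\mathbf e_1$.

Suppose two independent draws $w,w'$ both place $\beta^{(0)}$ within $\bar\rho/2$ of a fixed vector. Then $w^\top w'\ge1/2$, which has probability at most $2/q$ by Markov's inequality. So a single draw does this with probability at most $\sqrt{2/q}$. This is at most $1/32$, since $d\ge C$ forces $q$ to be large.

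Under $\mathbb Q_{2v}$ the data are independent of $w$. By Lemma 5, the target-only estimator $\tilde b$ of any given fold therefore satisfies $\|\tilde b-\beta^{(0)}\|>\bar\rho/2$ with probability at least $15/16$.

On that event, let $b'$ be the point of the segment from $\beta^{(1)}$ to $\tilde b$ at distance $\bar\rho/4$ from $\beta^{(1)}$. By Lemma 2, the held-out loss satisfies $\ell(b')>\ell(\beta^{(1)})$ with conditional probability at least $1-e^{-cn_0\bar\rho^2/T}\ge15/16$. Convexity then gives $\ell(\tilde b)>\ell(\beta^{(1)})$.

So each fold strictly prefers $\beta^{(1)}$ with probability at least $7/8$. By Markov's inequality, a majority does so with probability at least $3/4$. Fix a value of $w$ for which this holds. The strict inequalities persist, with probability tending to one, when $\beta^{(1)}$ is replaced by the pooled estimators. □

### D.3 Lemmas

**Lemma 5.** *If $\rho\le c$ and $m\rho^2\le cd$, then $\mathrm{TV}(\mathrm E_w\mathbb P^m_{t\mathbf e_1+\rho w},\mathbb Q_t^m)\le1/32$ for every $t$.*

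*Proof.* Let $f_w=d\mathbb P_{t\mathbf e_1+\rho w}/d\mathbb Q_t$, and let $p_\theta$ be the density of $P_\theta$. We have

$$\int p_\theta^2/p_{\theta'}\,d\nu=e^{\psi(2\theta-\theta')-2\psi(\theta)+\psi(\theta')}\le e^{\kappa(\theta-\theta')^2}.$$

Jensen's inequality, applied to the reciprocal of the mixture density, gives

$$\mathrm E_{\mathbb Q_t}f_w^2\le\mathrm Ee^{\kappa\rho^2(Z-Z')^2}\le1+C\rho^2 .$$

Under $\mathbb Q_t$ and given $(x_1,y)$, $f_w$ is a symmetric function of $s'$ i.i.d. coordinates, with mean one. Two copies of such a function that share $j$ arguments have covariance at most $j/s'$ times their variance (Hoeffding, 1948, Theorem 5.1). Hence $\mathrm E_{\mathbb Q_t}f_wf_{w'}\le1+C\rho^2j/s'$, where $j$ is the overlap of the two supports.

For independent $w$ and $w'$, the overlap is $\mathrm{Binomial}(s',1/q)$. The divergence of the mixture from $\mathbb Q_t^m$ therefore satisfies

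$$1+\chi^2\le\exp\big\{(s'/q)(e^{Cm\rho^2/s'}-1)\big\}.$$

For any $\eta\in(0,1)$, a small $c$ gives $e^{Cm\rho^2/s'}-1\le p^{\eta/3}-1\le\eta p^{1/3}$. So $\chi^2\le e^{4\eta}-1$, which proves the claim. □

**Lemma 6.** *For $\rho\le cv$ there is $t$ with $|t-2v|\le C\rho^2$ and $\chi^2(\mathbb Q_t\|\mathbb P_b)\le C\rho^4/\omega^2$.*

*Proof.* *Settings (a) and (c).* Take $t=2v$ and $u=2vx_1$. Then $1+\chi^2=\mathrm Ee^\Gamma$, where

$$\Gamma=\psi(u+\rho Z+\rho Z')-\psi(u+\rho Z)-\psi(u+\rho Z')+\psi(u),\qquad|\Gamma|\le\kappa\rho^2|ZZ'| .$$

The operator $\mathsf Tf(u)=\mathrm Ef(u+\rho Z)-f(u)$ commutes with differentiation and satisfies $\|\mathsf Tf\|_\infty\le\rho^2\|f''\|_\infty/2$. So $|\mathrm E[\Gamma\mid u]|=|\mathsf T^2\psi(u)|\le C\rho^4$. The bound $e^\Gamma\le1+\Gamma+\Gamma^2e^{|\Gamma|}$ now gives $\chi^2\le C\rho^4$.

*Setting (b).* Take $t=2v\lambda$ with $\lambda=a(0)/a(\rho^2)=1+O(\rho^2)$. The function $f(u)=\mathrm E\,\sigma(\lambda u+\rho Z)-\sigma(u)$ is odd, has $f'(0)=0$, and satisfies $|f'''(u)|\le C\rho^2(1+|u|)$. Hence $|f(u)|\le C\rho^2|u|^3(1+|u|)$. Since $1/\sigma'(u)\le4e^{|u|}$,

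$$\chi^2=\mathrm E\,\frac{f(2vx_1)^2}{\sigma'(2vx_1)}\le C\rho^4v^6 .$$

*Setting (d).* Choose $t$ with $\mathrm E\,\sigma(t+\rho Z)=\sigma(2v)$. Since $|\mathsf T\sigma|\le C\rho^2$, we have $|t-2v|\le C\rho^2$. The two conditional laws of $y$ agree at $x_1=1$ by construction, and at $x_1=-1$ by the symmetry of $Z$. Hence $\mathbb Q_t=\mathbb P_b$. □
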